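# Output-Polynomial Learning of Positive and Negative Grammars with Unconventional String Models, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Payne (2024) proves that a bottom-up search finds the most general positive and negative grammars for a sample of feature-based strings. That search can take exponential time even when the sample and the grammar are small. We solve the same problem in output-polynomial time for every feature system on which the search is correct. If the sample has $m$ distinct $k$-grams and the grammar has $N$ elements, we learn positive grammars in time $O(k^2m^\alpha+kN)$ and negative grammars in time $O(k^3m(m+N^\beta))$, for explicit constants $\alpha$ and $\beta$ of the feature system. Binary features have $\beta=2$, and conventional models have $\beta=|\Sigma|$. We prove that both values are optimal under the Strong Exponential Time Hypothesis, whatever polynomial in $k$ and $m$ is allowed.

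## 1 Introduction

Phonological generalizations usually refer to features that several segments have in common. **Unconventional string models** (Strother-Garcia et al., 2016) express this by letting a position satisfy several unary relations at once. A grammar is then a set of partially specified substructures. A **positive** grammar lists the permitted ones, and a **negative** grammar lists the forbidden ones.

Chandlee et al. (2019) give a bottom-up search for the most general negative grammar that covers a sample, and ask when it runs in polynomial time. Payne (2024, Theorem 2) extends the search and its correctness proof to both polarities, for substructures of a common size $k$. The search can be exponentially longer than its answer. With $d$ freely combining binary features and one word of length $k$, the positive grammar has one element and the negative grammar has $dk$, yet all $2^{dk}$ subfactors of the word of size $k$ are visited.

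Work on Boolean functions covers the case in which every combination of binary features is a segment. The two grammars are then the prime implicants of a function given by its true points or by its false points. The former can be listed in polynomial time (Strzemecki, 1992). The latter can be listed in output-polynomial time by the consensus method (Quine, 1955; Boros et al., 1990; see also de Colnet and Marquis, 2022).

Lower bounds have recently been found for the monotone analogue, which is listing the minimal transversals of a hypergraph. Kobayashi et al. (2026) rule out output-polynomial time under the Exponential Time Hypothesis (ETH). Under its strong form (SETH), Mary (2026) shows that for edges of size at most $2t$, with $t\ge2$, the exponent of the output size is at least $t$. These bounds do not directly apply to binary features. A grammar must also list the constraints that mix $+$ and $-$ values, and a reduction has to keep their number small.

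In this paper, we strengthen Payne's theorem in three ways. Let $m$ be the number of attested $k$-grams and $N$ the size of the least grammar meeting Payne's criteria. Call a feature system *contrastive* if no segment's features are contained in another's. Payne's algorithm requires this (§3).

1. For every contrastive system, positive grammars can be learned in time $O(k^2m^\alpha+kN)$. Some samples have $N\ge m^{\alpha-o(1)}$.
2. For every contrastive system, negative grammars can be learned in time $O(k^3m(m+N^\beta))$. Under ETH, no other system has an output-polynomial learner for negative grammars.
3. Under SETH, the exponent of $N$ for negative grammars is at least a third constant $\pi\ge2$. We have $\pi=\beta$ for fully specified binary features over any inventory, for freely combining many-valued features, and for conventional models.

The algorithms generalize classical Boolean ones. The third result is the main technical contribution, and to our knowledge it is new even for Boolean functions.

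We fix notation in §2 and define $\alpha$, $\beta$ and $\pi$ in §3. Grammars and the learning problem are recalled in §4 and §5. The algorithms appear in §6 and the lower bounds in §7. We work through an example in §8 and discuss consequences and limits in §9.

## 2 Preliminaries

### 2.1 Feature Models

Let $\Sigma$ be a finite alphabet of at least two **segments**. We write $[k]=\{1,\dots,k\}$ and take logarithms to base 2. The **$k$-grams** of a word are its substrings of length $k$ if positions are ordered by successor, and its subsequences of length $k$ if they are ordered by precedence. Our results hold for either choice.

**Definition 1** (Feature Model). A **feature model** $M$ consists of a finite set $\Phi$ of unary relations, called features, and an injective map $\varphi$ from segments to subsets of $\Phi$. It is **contrastive** if $\varphi(a)\not\subseteq\varphi(b)$ whenever $a\ne b$.

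Thus +ANT and −ANT count as two features. In an **attribute model**, $\Phi$ is partitioned into attributes, and every segment has exactly one value of each attribute. Such a model is contrastive. Its **arity** is the largest number of values of an attribute, and it is **complete** if every combination of values is a segment. A **binary model** is an attribute model of arity 2. A **conventional model** is a complete model with one attribute.

### 2.2 Complexity Hypotheses

Throughout, $M$ is fixed and $k$ is part of the input. Implicit constants may depend on $M$.

**ETH** states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$. **SETH** states that for every $\delta>0$ there is an $\ell$ such that $\ell$-SAT cannot be decided in time $O(2^{(1-\delta)n})$ (Impagliazzo and Paturi, 2001).

We use the Sparsification Lemma of Impagliazzo et al. (2001). For all $\ell\ge3$ and $\delta>0$, there is a $c_0$ such that an $\ell$-CNF on $n$ variables can be rewritten, in time $2^{\delta n}n^{O(1)}$, as a disjunction of at most $2^{\delta n}$ $\ell$-CNFs with at most $c_0n$ clauses each.

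Call a CNF **$(\ell,c)$-sparse** if each clause is a list of exactly $\ell$ literals, possibly repeated, and each variable occurs in at least one and at most $c$ clauses. For deciding satisfiability, we may assume that the formulas produced are $(\ell,c)$-sparse, with $c$ depending on $\ell$ and $\delta$. To see this, apply the lemma with $\delta/2$. In each formula, at most $\delta n/2$ variables occur in more than $2\ell c_0/\delta$ clauses. Substitute all possible values for these, and discard formulas with an empty clause. Then add $x\vee\neg x$ for every variable $x$, and pad short clauses by repetition.

## 3 Subfactors and Natural Classes

A **bundle** is a subset $B$ of some $\varphi(a)$. Its **natural class** is the nonempty set $[\![B]\!]=\{a\in\Sigma\mid B\subseteq\varphi(a)\}$. In a contrastive model, every singleton is a natural class.

**Definition 2** (Subfactor). A **$k$-subfactor** is a sequence $s=(s_1,\dots,s_k)$ of bundles. We write $s\sqsubseteq s'$ if $s_i\subseteq s'_i$ for all $i$. The **extension** of $s$ is

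$$\mathrm{Ext}(s)=[\![s_1]\!]\times\dots\times[\![s_k]\!]\subseteq\Sigma^k .$$

A product of $k$ natural classes is a **box**. We write $s[i\leftarrow B]$ for $s$ with its $i$th entry replaced by $B$, and likewise for boxes.

Under successor, these are exactly Payne's $k$-subfactors, because a connected substructure of a path keeps all of its edges. Under precedence, they are the linearly ordered subfactors, which are the ones counted and used in Payne (2024, §4.3 and §7).

Payne defines the extensions of $s$ as the $\sqsubseteq$-maximal subfactors above $s$. This agrees with Definition 2 in contrastive models. In any other model, Payne's algorithm can return an inconsistent grammar. If $\varphi(b)\subsetneq\varphi(a)$ and the sample is $\{b^k\}$, then no maximal subfactor is attested, so the algorithm bans the empty subfactor. Assuming contrastiveness therefore excludes no feature system for which Payne's theorem holds.

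**Definition 3** (Parameters). Let $M$ be contrastive.

- For $A\subseteq\Sigma$, let $\nu(A)$ be the number of natural classes contained in $A$. The **box exponent** is $\alpha=\max_{|A|\ge2}\log\nu(A)/\log|A|$.
- The **cover number** $\beta$ is the least integer such that every natural class with at least two segments is a union of at most $\beta$ strictly smaller natural classes.
- A set $A\subseteq\Sigma$ is **flat** if every natural class containing two of its segments contains all of them. The size of the largest flat set is $\pi$.

**Lemma 1** (Flat Sets and Covers). *In a contrastive model, $2\le\pi\le\beta\le|\Sigma|$. In an attribute model of arity $r$, we have $\pi=\beta=r$ if $r=2$ or if the model is complete.*

*Proof.* Every pair is flat, and every class is a union of singletons. Let $A$ be a largest flat set, and let $C$ be the least natural class containing it. A natural class strictly inside $C$ contains at most one segment of $A$, so $\beta\ge|A|$.

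In an attribute model, a class with two segments is split by an attribute on which they differ. Hence $\beta\le r$, which settles $r=2$. In a complete model, there are $r$ segments that differ in one attribute only, and they form a flat set. □

**Theorem 1** (Number of Boxes). *Let $M$ be contrastive. A set $T\subseteq\Sigma^k$ of size $m$ contains at most $m^\alpha$ boxes. There are such sets, with $m\to\infty$ and $k=O(\log m)$, that contain at least $m^\alpha/(\log m)^{O(1)}$ inclusion-maximal boxes.*

The proof is in Appendix A. With one binary attribute, $\alpha=\log3$. Applying the theorem to that model with $k=d$ shows that $\nu(A)\le|A|^{\log 3}$ in the complete binary model with $d$ attributes. Equality holds for $A=\Sigma$, so every complete binary model has $\alpha=\log3$.

## 4 Grammars and Their Languages

**Definition 4** (Grammar). A **grammar** $G$ of polarity $p\in\{+,-\}$ is a set of $k$-subfactors. The set of $k$-grams it **allows** is

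$$\mathrm{Al}(G)=\bigcup_{s\in G}\mathrm{Ext}(s)\ \text{ if }p=+,\qquad \mathrm{Al}(G)=\Sigma^k\setminus\bigcup_{s\in G}\mathrm{Ext}(s)\ \text{ if }p=-.$$

Its language $L(G)$ consists of the words all of whose $k$-grams are allowed.

This restates Payne's Definitions 6 and 7. A word of length $k$ is its own only $k$-gram. Hence $L(G)\subseteq L(G')$ if and only if $\mathrm{Al}(G)\subseteq\mathrm{Al}(G')$.

## 5 The Learning Problem

We keep the criteria of Payne (2024, Definition 9).

**Definition 5** (The Learning Problem). Given $k$, a polarity $p$ and a finite sample $D\subseteq\Sigma^*$, return a grammar $G$ of polarity $p$ such that:

1. $D\subseteq L(G)$.
2. $L(G)\subseteq L(G')$ for every grammar $G'$ of polarity $p$ with $D\subseteq L(G')$.
3. If $G'$ satisfies (1) and (2) and $s'\in G'$, then $s\sqsubseteq s'$ for some $s\in G$.

Let $T$ be the set of $k$-grams of the words in $D$, and let $m=|T|$. Under successor, $m$ is at most the total length of $D$. Under precedence, $T$ can be listed in time polynomial in $k$, $m$ and that length, since greedy matching decides whether a prefix can be completed to a member of $T$. We therefore take $T$ as the input. We assume $T\ne\emptyset$, the other case being trivial.

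**Definition 6** (Admissibility). A subfactor $s$ is **admissible** if $p=+$ and $\mathrm{Ext}(s)\subseteq T$, or if $p=-$ and $\mathrm{Ext}(s)\cap T=\emptyset$. Let $G^p(T)$ be the set of $\sqsubseteq$-minimal admissible subfactors, and let $N=|G^p(T)|$.

Any subfactor above an admissible one is admissible. So an admissible subfactor is minimal exactly when deleting any one of its features makes it inadmissible.

**Lemma 2** (Least Solution). *Suppose that $M$ is contrastive or $p=-$. Then $G^p(T)$ solves the learning problem. Every solution consists of admissible subfactors and contains $G^p(T)$.*

*Proof.* Criterion (1) says that $T\subseteq\mathrm{Al}(G)$. For $p=-$, this holds exactly when all elements of $G$ are admissible. Each admissible subfactor lies above a minimal one, so $G^-(T)$ satisfies (1) and (2).

For $p=+$, each $t\in T$ is the only member of the extension of $(\varphi(t_1),\dots,\varphi(t_k))$. Hence $\mathrm{Al}(G^+(T))=T$. So (1) and (2) together are equivalent to $\mathrm{Al}(G)=T$, which forces all elements of $G$ to be admissible.

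In both cases, grammars satisfying (1) and (2) have only admissible elements, and so $G^p(T)$ satisfies (3). If $G$ is any solution, (3) with $G'=G^p(T)$ gives $G^p(T)\subseteq G$. □

An algorithm is **output-polynomial** if its running time is polynomial in $k+m+N$.

## 6 Output-Polynomial Learning Algorithms

Both algorithms start from the data, and both keep only admissible hypotheses.

Algorithm 1 handles positive grammars. It builds the boxes inside $T$ one position at a time, in the manner of the tabular method of McCluskey (1956). It then finds the minimal subfactors that describe each box.

**Algorithm 1** (Positive grammars). Input: $T\subseteq\Sigma^k$.

1. Let $\mathcal X_0$ be the set of one-point boxes $\{t\}$ with $t\in T$.
2. For $i=1,\dots,k$, let $\mathcal X_i$ consist of all $X[i\leftarrow C]$ such that $X\in\mathcal X_{i-1}$, $C$ is a natural class, and $X[i\leftarrow\{a\}]\in\mathcal X_{i-1}$ for every $a\in C$.
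3. For each $X=C_1\times\dots\times C_k$ in $\mathcal X_k$, output all members of $\mathcal B_1\times\dots\times\mathcal B_k$, where
$$\mathcal B_i=\{B\mid [\![B]\!]=C_i\text{ and }X[i\leftarrow[\![B\setminus\{f\}]\!]]\notin\mathcal X_k\text{ for all }f\in B\}.$$

Algorithm 2 handles negative grammars. It extends consensus, and its many-valued form in constraint satisfaction (de Kleer, 1989), to natural classes. It uses three notions.

- A **seed** is a $k$-subfactor $(\varphi(u_1),\dots,\varphi(u_i),\emptyset,\dots,\emptyset)$ such that $u_1\cdots u_{i-1}$ is a prefix of a member of $T$ and $u_1\cdots u_i$ is not. Seeds are admissible.
- For admissible $s$, $\mathrm{Reduce}(s)$ scans the features of $s$ from left to right and deletes each one whose deletion preserves admissibility. The result is a member of $G^-(T)$ below $s$.
- The **combination** of $g^1,\dots,g^\beta$ at position $i$ with bundle $B$ has $B$ at position $i$, and $g^1_j\cup\dots\cup g^\beta_j$ at each position $j\ne i$.

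**Algorithm 2** (Negative grammars). Input: $T\subseteq\Sigma^k$.

1. Let $G=\{\mathrm{Reduce}(s)\mid s\text{ is a seed}\}$.
2. While some tuple in $G^\beta$ has not been examined, form its combination $s$ at every position with every bundle. Whenever $s$ is an admissible subfactor, add $\mathrm{Reduce}(s)$ to $G$.
3. Return $G$.

**Theorem 2** (Upper Bounds). *Let $M$ be contrastive. Algorithm 1 returns $G^+(T)$ in time $O(k^2m^\alpha+kN)$. Algorithm 2 returns $G^-(T)$ in time $O(k^3m(m+N^\beta))$. Both therefore solve the learning problem.*

*Proof.* **(Positive polarity)** A box is the union of its slices at position $i$. By induction, $\mathcal X_i$ is therefore the set of boxes inside $T$ whose entries after position $i$ are singletons. In particular, $\mathcal X_k$ consists of all boxes inside $T$.

A subfactor $s$ with extension $X\in\mathcal X_k$ is minimal exactly when no single feature can be deleted, that is, when $s_i\in\mathcal B_i$ for all $i$. So each member of $G^+(T)$ is output once, and nothing else is.

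By Theorem 1, $|\mathcal X_i|\le m^\alpha$. Store these sets in tries, so that a lookup or insertion costs $O(k)$. There are $O(km^\alpha)$ such operations, and writing the output costs $O(kN)$.

**(Negative polarity)** At all times $G\subseteq G^-(T)$. Call a subfactor *covered* if it lies above a member of the final $G$. It suffices to show that every admissible subfactor is covered. Suppose not, and let $s$ be $\sqsubseteq$-maximal among the admissible subfactors that are not covered.

If $s=(\varphi(t_1),\dots,\varphi(t_k))$ for some $t\in\Sigma^k$, then $t\notin T$. The shortest prefix of $t$ that begins no member of $T$ gives a seed below $s$. Then $s$ is covered, a contradiction.

So some $s_i$ is not of the form $\varphi(a)$. We claim that there are bundles $B_1,\dots,B_\beta\supsetneq s_i$, not necessarily distinct, whose classes have union $[\![s_i]\!]$. If $[\![s_i]\!]=\{a\}$, take them all to be $\varphi(a)$. Otherwise, cover $[\![s_i]\!]$ by strictly smaller natural classes $C_1,\dots,C_\beta$, and put $B_e=\bigcap_{a\in C_e}\varphi(a)$. Then $[\![B_e]\!]=C_e$ and $B_e\supsetneq s_i$.

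Each $s[i\leftarrow B_e]$ is admissible, so by maximality it lies above some $g^e\in G$. Let $s'$ be the combination of $g^1,\dots,g^\beta$ at position $i$ with bundle $s_i$. Its entries are contained in those of $s$, so it is a subfactor and $s'\sqsubseteq s$.

If $t\in\mathrm{Ext}(s')$, then $t_i\in[\![B_e]\!]\subseteq[\![g^e_i]\!]$ for some $e$. Hence $t\in\mathrm{Ext}(g^e)$ and $t\notin T$. So $s'$ is admissible, and $\mathrm{Reduce}(s')\in G$ covers $s$, a contradiction.

For the running time, an admissibility test costs $O(km)$ and Reduce costs $O(k^2m)$. There are $O(km)$ seeds. Keep $G$ both as a list and as a trie, and examine tuples in order of their largest list index. Each of the $N^\beta$ tuples is then examined once and gives $O(k)$ combinations. □

In a complete binary model, distinct subfactors have distinct extensions. So $|G^+(T)|\le m^{\log3}$, and Algorithm 1 runs in time $O(k^2m^{\log3})$. In such a model, $k$ positions with $d$ attributes can also be treated as $dk$ positions with one attribute. Both time bounds then hold with $dk$ in place of $k$ and with absolute constants.

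## 7 Lower Bounds

**Theorem 3** (Lower Bounds). *The following hold even for samples whose words all have length $k$.*

1. *If $M$ is contrastive and $p=+$, there are samples with $m\to\infty$, $k=O(\log m)$ and $N\ge m^\alpha/(\log m)^{O(1)}$.*
2. *If $M$ is contrastive and $p=-$, then under SETH no algorithm solves the learning problem in time $(k+m)^{O(1)}(N+1)^{\pi-\varepsilon}$, for any $\varepsilon>0$.*
3. *If $M$ is not contrastive and $p=-$, then under ETH no output-polynomial algorithm solves the learning problem.*

Parts 2 and 3 rest on the next lemma. In its statement and proof, admissibility refers to $p=-$.

**Lemma 3** (Hard Samples). *Fix $M$, $\ell\ge3$ and $c$. Let $\theta=1/\pi$ if $M$ is contrastive, and $\theta=0$ otherwise. Given an $(\ell,c)$-sparse formula $F$ on $n$ variables, one can compute in time $2^{o(n)}$ a number $N_0=2^{\theta n+o(n)}$ and a list of sets $T\subseteq\Sigma^k$ with $k=O(n^2)$. Each $T$ comes with a property of subfactors, called being **clean**, that can be tested in time $n^{O(1)}$. Moreover:*

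- *(a) Each $G^-(T)$ has at most $N_0$ members that are not clean.*
- *(b) If $F$ is satisfiable, some $G^-(T)$ has a clean member.*
- *(c) If $F$ is unsatisfiable, no $T$ has a clean admissible subfactor.*

The construction borrows two ideas. Using polynomial evaluations so that one local conflict disposes of nearly all of an instance is due to Kobayashi et al. (2026); see the account in Mary (2026, §3). The polynomial test for clauses in §7.1 is the set-disjointness protocol of Aaronson and Wigderson (2009), which Abboud et al. (2017) and Karthik C. S. et al. (2019) applied to satisfiability. What we add is a sample whose *entire* negative grammar can be counted sharply enough to match Theorem 2.

### 7.1 Fingerprints for Clauses

If $M$ is contrastive, let $A$ be a flat set of size $r=\pi$, and let $a,b$ be two of its segments. Otherwise, choose $a,b$ with $\varphi(b)\subsetneq\varphi(a)$, and let $A=\{a,b\}$ and $r=2$. In both cases:

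$$\text{every natural class meets }A\text{ in }\emptyset,\text{ a singleton, or }A,\qquad\text{and}\qquad[\![\varphi(a)]\!]\cap A=\{a\}.\tag{1}$$

We may assume that $n$ is large. Implicit constants may now depend on $\ell$ and $c$. Put

$$h=\lfloor\tfrac12\sqrt{\log n}\rfloor,\qquad J=[rh^2].$$

Let $\mathbb F$ be a prime field with $|J|<|\mathbb F|\le2|J|$, and regard $J$ as a subset of $\mathbb F$. Split the variables into nonempty **parts** $Z_j$, for $j\in J$, each of size at most $\lceil n/|J|\rceil$.

The **type** of a clause is the tuple in $J^\ell$ recording the parts of its $\ell$ literals. Divide the clauses of each type into **blocks** of $h^2$ clauses, filling the last block by repeating a clause. Arrange each block as an $h\times h$ array. A block **involves** $j$ if $j$ occurs in its type.

There are $|J|^\ell=(\log n)^{O(1)}$ types, and at most $c|Z_j|$ clauses mention $Z_j$. Hence

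$$\text{there are }O(n/h^2)\text{ blocks, and }O(n/h^4)\text{ of them involve any given }j.\tag{2}$$

For a block $K$, a **slot** $i\in[\ell]$ and an assignment $\sigma$, let $U_{K,i}(\sigma)\in\{0,1\}^{h\times h}$ indicate the clauses of $K$ whose $i$th literal is false. This matrix depends only on the values of $\sigma$ on $Z_j$, where $j$ is the $i$th entry of the type of $K$.

For $U\in\{0,1\}^{h\times h}$ and $y\in[h]$, let $U^y$ be the polynomial over $\mathbb F$ of degree less than $h$ with $U^y(x)=U(x,y)$ for all $x\in[h]$. For matrices $U_1,\dots,U_\ell$, put

$$P_{U_1,\dots,U_\ell}=\sum_{y=1}^h\prod_{i=1}^{\ell}U_i^y .$$

This polynomial has degree less than $\ell h$. Write $P_{K,\sigma}$ for it when $U_i=U_{K,i}(\sigma)$ for all $i$. For $x\in[h]$, the value $P_{K,\sigma}(x)$ counts the false clauses in row $x$ of $K$. Since $h<|\mathbb F|$, the assignment $\sigma$ satisfies $K$ exactly when $P_{K,\sigma}$ vanishes on $[h]$.

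A **guess** $\psi$ assigns to each block $K$ a polynomial $\psi_K$ of degree less than $\ell h$ that vanishes on $[h]$. An assignment $\sigma$ **agrees** with $\psi$ if $P_{K,\sigma}=\psi_K$ for all $K$. Thus $F$ is satisfiable exactly when some assignment agrees with some guess. By (2), there are $2^{O(n\log h/h)}=2^{o(n)}$ guesses. We build one sample for each, so fix $\psi$.

Let $V=[\ell]\times\{0,1\}^{h\times h}$. A set $Y\subseteq V$ is **single-valued** if it has at most one matrix in each slot. It is **legal for $K$** if it is single-valued and either leaves a slot empty or fills the slots with matrices satisfying $P_{U_1,\dots,U_\ell}=\psi_K$. Subsets of legal sets are legal.

**Lemma 4** (Fingerprints). *For each block $K$ and each $j\in J$, one can construct in time $n^{O(1)}$ a family $\mathcal R_{K,j}$ of $2^{O(h\log h)}$ subsets of $V$ with the following properties. A set legal for $K$ lies inside a member of $\mathcal R_{K,j}$ for every $j$. Any other subset of $V$ does so for fewer than $\ell h$ values of $j$.*

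*Proof.* The *fingerprint* of $U$ at $j$ is $(U^1(j),\dots,U^h(j))\in\mathbb F^h$. Consider the tuples $\tau\in(\mathbb F^h\cup\{\bot\})^\ell$ that either contain $\bot$ or satisfy

$$\sum_{y=1}^h\prod_{i=1}^\ell\tau_{i,y}=\psi_K(j).$$

For each such $\tau$, put into $\mathcal R_{K,j}$ the set of all $(i,U)$ such that $U$ has fingerprint $\tau_i$ at $j$. This gives at most $(|\mathbb F|^h+1)^\ell$ sets. A legal set lies inside the member given by its own fingerprints, with $\bot$ in its empty slots.

Now let $Y$ be illegal and lie inside a member of $\mathcal R_{K,j}$. Suppose first that $Y$ has two matrices $U\ne W$ in one slot, and fix $y$ with $U^y\ne W^y$. Then $j$ is a root of $U^y-W^y$. Otherwise, $Y$ fills every slot once, and $j$ is a root of $P_{U_1,\dots,U_\ell}-\psi_K\ne0$. In both cases, $j$ is a root of a nonzero polynomial of degree less than $\ell h$ that does not depend on $j$. □

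### 7.2 The Sample

The positions of our words are the pairs $(K,v)$, with $K$ a block and $v\in V$, in any fixed order. Since $|V|=\ell2^{h^2}\le\ell n^{1/4}$, their number is $k=O(n^2)$. We identify a block with its set of positions.

Give each $j\in J$ a **color** $\gamma(j)\in A$. If $M$ is contrastive, use each color exactly $h^2$ times. Otherwise, let $\gamma(j)=b$ for all $j$.

For $Y\subseteq V$ and $e\in A$, let $\mathrm{word}(Y,e)\in A^V$ have $a$ on $Y$ and $e$ elsewhere. The **$j$-words** of a block $K$ are:

- $\mathrm{word}(Y,b)$ for single-valued $Y$, if $K$ involves $j$;
- $\mathrm{word}(Y,\gamma(j))$ for $Y\in\mathcal R_{K,j}$, if it does not.

In the second case, if $\gamma(j)=a$, the only $j$-word is the constant word.

For an assignment $\sigma$ to $Z_j$, its **code** is the set of positions

$$E_j(\sigma)=\{(K,(i,U_{K,i}(\sigma)))\mid\text{the }i\text{th entry of the type of }K\text{ is }j\}.$$

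Codes are nonempty and lie in blocks involving $j$. By (2), they have size $O(n/h^4)$.

Let $T_j$ be the set of $t\in A^k$ that carry a $j$-word on every block and are not constantly $a$ on any code $E_j(\sigma)$. The sample is

$$T=\bigcup_{j\in J}T_j .$$

A block involving $j$ has $2^{O(h^2)}$ $j$-words, and any other block has $2^{O(h\log h)}$. By (2), the number of ways to choose a $j$-word on every block is

$$2^{O(n/h^2)+O(n\log h/h)}=2^{o(n)}.$$

There are also only $2^{o(n)}$ codes to check. So $T$ can be written down in time $2^{o(n)}$.

### 7.3 Counting the Grammar

Let $s$ be a $k$-subfactor. The **trace** of $s$ at a position is the intersection of $A$ with the natural class at that position. By (1), each position is of one of three kinds:

- **blank**, if the trace is $A$;
- **marked**, if the trace is $\{a\}$;
- **stray**, if the trace omits $a$, in which case it has at most one element.

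A block $K$ is **clean** in $s$ if it has no stray position and its marked positions form a set legal for $K$. The subfactor $s$ is **clean** if all blocks are clean in it. This can be tested in polynomial time.

Deleting features only enlarges traces. In a clean subfactor, this creates neither stray positions nor new marked ones. So every subfactor below a clean one is clean.

A block **refutes** $j$ in $s$ if none of its $j$-words matches the bundles of $s$ on that block.

**Lemma 5** (Two Ways to Exclude). *We have $\mathrm{Ext}(s)\cap T_j=\emptyset$ if and only if some block refutes $j$ or $s$ marks every position of some code $E_j(\sigma)$.*

*Proof.* Either condition suffices, by the definition of $T_j$. Suppose that neither holds, and choose a matching $j$-word on each block.

On a block involving $j$, the chosen word is $\mathrm{word}(Y,b)$ with $Y$ single-valued. Since $b\ne a$, the marked set $Y'$ of the block is contained in $Y$. Positions in $Y\setminus Y'$ are neither marked nor stray, so they are blank. Thus $\mathrm{word}(Y',b)$ is also a matching $j$-word, and we use it instead.

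On the blocks involving $j$, the resulting $t\in\mathrm{Ext}(s)$ has $a$ exactly at the marked positions. No code $E_j(\sigma)$ is fully marked, so $t\in T_j$. □

Put $\Delta=h^2+\ell h+\ell$ if $M$ is contrastive, and $\Delta=\ell h+\ell$ otherwise.

**Lemma 6** (None or Many). *A clean block refutes no $j$. A block that is not clean refutes all but at most $\Delta$ values of $j$.*

*Proof.* Let $K$ be clean, with marked set $Y$. Its other positions are blank. If $K$ involves $j$, then $\mathrm{word}(Y,b)$ matches. If it does not, Lemma 4 gives a set $Y''\supseteq Y$ in $\mathcal R_{K,j}$, and $\mathrm{word}(Y'',\gamma(j))$ matches.

Now suppose that $K$ is not clean. Set aside the at most $\ell$ values that $K$ involves. For every other $j$, the $j$-words of $K$ use only the segments $a$ and $\gamma(j)$.

**(Case 1)** $K$ has a stray position. Then $K$ refutes $j$ unless the trace at that position is $\{\gamma(j)\}$. If $M$ is contrastive, this exception covers at most $h^2$ values of $j$. Otherwise it covers none, since every natural class containing $b$ contains $a$.

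**(Case 2)** The marked set $Y$ is illegal. If $\gamma(j)\ne a$, a matching $j$-word requires $Y$ to lie inside a member of $\mathcal R_{K,j}$. By Lemma 4, this happens for fewer than $\ell h$ values of $j$. The values with $\gamma(j)=a$ number $h^2$ if $M$ is contrastive, and there are none otherwise. □

*Proof of Lemma 3.* The list consists of the samples $T$ for all guesses. We have already bounded $k$ and the construction time.

**(a)** Let $s\in G^-(T)$ have a block $K$ that is not clean. By Lemma 6, $K$ fails to refute at most $\Delta$ values of $j$. For each of these, Lemma 5 provides a refuting block or a fully marked code.

Keep the bundles of $s$ on $K$ and on these at most $\Delta$ sets, and empty all other bundles. By Lemma 5, the result is still admissible. By minimality, it equals $s$.

Call a block or code, together with a choice of bundles on it, a *piece*. We have shown that $s$ is determined by a sequence of $\Delta+1$ pieces, allowing repeats. Let $\mu$ be the number of bundles of $M$. The number $\Lambda$ of pieces satisfies

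$$\Lambda\le O(n)\,\mu^{|V|}+|J|\,2^{\lceil n/|J|\rceil}\,\mu^{O(n/h^4)},\qquad\text{so}\qquad\log\Lambda\le\frac{n}{rh^2}+O\!\left(\frac n{h^4}\right).$$

In both cases, $\Delta+1=\theta rh^2+O(h)$. Therefore $\Lambda^{\Delta+1}\le2^{\theta n+Cn/h}$ for a constant $C$, and we take $N_0=2^{\lceil\theta n+Cn/h\rceil}$.

**(b)** Let $\sigma$ agree with a guess $\psi$, and consider the sample for $\psi$. Let $s$ have the bundle $\varphi(a)$ on $\bigcup_jE_j(\sigma|_{Z_j})$ and empty bundles elsewhere. By (1), those positions are marked and the others are blank.

The marked set of a block $K$ is $\{(i,U_{K,i}(\sigma))\mid i\in[\ell]\}$, which is legal. So $s$ is clean, and it is admissible by Lemma 5. Any member of $G^-(T)$ below $s$ is clean.

**(c)** Suppose that $s$ is clean and admissible for the sample of some guess $\psi$. By Lemmas 5 and 6, for every $j$ it marks all of some code $E_j(\sigma_j)$. Let $\sigma$ be the union of the $\sigma_j$.

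The marked set of each block $K$ contains $(i,U_{K,i}(\sigma))$ for every slot $i$. Since that set is legal, $P_{K,\sigma}=\psi_K$. So $\sigma$ agrees with $\psi$ and satisfies $F$. □

*Proof of Theorem 3.* We always take $D=T$.

**(Part 1)** Let $X$ be a maximal box inside $T$, and choose $s$ with $\mathrm{Ext}(s)=X$. A member of $G^+(T)$ below $s$ has an extension between $X$ and $T$, so that extension is $X$. Thus $N$ is at least the number of maximal boxes, and Theorem 1 applies.

**(Part 2)** Suppose that such an algorithm exists. We may assume $\varepsilon<1$. Given an $(\ell,c)$-sparse formula $F$, run the algorithm on each sample from Lemma 3. Stop it if it exceeds its time bound evaluated at $N=N_0$. Accept $F$ if some run is stopped or outputs a clean subfactor.

If $F$ is unsatisfiable, (a) and (c) give $N\le N_0$, so every run finishes. By Lemma 2 and (c), no output is clean. If $F$ is satisfiable and every run finishes, then some output is clean by Lemma 2 and (b).

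Since $k+m=2^{o(n)}$, this decides $F$ in time $2^{(1-\varepsilon/\pi)n+o(n)}$. Sparsifying with $\delta=\varepsilon/(2\pi)$ then decides $\ell$-SAT in time $2^{(1-\varepsilon/(2\pi))n+o(n)}$ for every $\ell$. This contradicts SETH.

**(Part 3)** Here $N_0=2^{o(n)}$. With an output-polynomial algorithm, the same procedure decides $(3,c)$-sparse formulas in time $2^{o(n)}$. Sparsification then decides 3-SAT in time $2^{\delta n+o(n)}$ for every $\delta>0$. This contradicts ETH. □

For the model with two segments and one feature, Part 3 is the theorem of Kobayashi et al. (2026) on minimal transversals. Our contribution to that part is only its extension to all models that are not contrastive.

## 8 Example: Samala Sibilant Harmony

In Samala, the sibilants of a word agree in anteriority (Hansson, 2010). Like Payne, we use precedence and the segments [s, z, ʃ, ʒ], described by ±ANT and ±VOI. We take $k=3$ and let $T$ consist of the 16 agreeing triples.

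Algorithm 1 finds 27 boxes inside $\{\text{s},\text{z}\}^3$ and 27 inside $\{\text{ʃ},\text{ʒ}\}^3$. Their total is within the bound $16^{\log3}=81$. If a box fixes voicing at some position, that feature can be deleted, so the box yields no output. The two remaining boxes yield [+ANT][+ANT][+ANT] and [−ANT][−ANT][−ANT].

In Algorithm 2, the seeds that first disagree at position 2 reduce to [+ANT][−ANT][ ] or to its counterpart with the signs reversed. Those that first disagree at position 3 reduce to [ ][+ANT][−ANT] or its counterpart.

These four subfactors already define the right language, but they do not meet criterion (3). Combining [+ANT][−ANT][ ] and [ ][+ANT][−ANT] at position 2 with the empty bundle gives [+ANT][ ][−ANT]. Its counterpart arises in the same way, and these six subfactors form $G^-(T)$.

## 9 Discussion

Payne's algorithm treats the two polarities alike, but their costs differ. Lemma 1 and Theorems 2 and 3 give the following optimal exponents of $N$ under SETH, when any polynomial factor in $k$ and $m$ is allowed.

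| Model | Positive | Negative |
|---|---|---|
| Binary, any inventory | $1$ | $2$ |
| Complete, arity $r$ | $1$ | $r$ |
| Conventional | $1$ | $\lvert\Sigma\rvert$ |
| Any contrastive model | $1$ | between $\pi$ and $\beta$ |

Algorithm 1 has **polynomial delay**: it waits only $(k+m)^{O(1)}$ steps before each output and before halting. Under SETH, no feature model allows $G^-(T)$ to be listed in this way. This supports Payne's argument for learning positive grammars directly.

The results also bear on the question of Chandlee et al. (2019). Under ETH, negative grammars in the sense of Definition 5 have an output-polynomial learner if and only if the model is contrastive.

There is a consequence for Boolean functions as well. With one binary attribute, $G^-(T)$ is the set of prime implicants of the function whose false points are $T$. The prefix tree of $T$ gives a decision tree for this function with $O(km)$ nodes. Under SETH, the $N$ prime implicants of a decision tree of size $S$ therefore cannot be listed in time $S^{O(1)}(N+1)^{2-\varepsilon}$. De Colnet and Marquis (2022) list prime implicants in incremental polynomial time for a class of circuits that includes decision trees. Under SETH, their guarantee cannot be strengthened to polynomial delay.

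Three limits remain. We do not determine the negative exponent when $\pi<\beta$. Outside complete binary models, our constants depend on the number of bundles, which can be exponential in the number of features. Finally, under precedence we treat only linearly ordered subfactors, and $m$ can be much larger than the length of the sample.

## 10 Conclusion

For every contrastive feature model, the most general positive and negative grammars of Payne (2024) can be learned in output-polynomial time. With binary features, the time is linear in the size of a positive grammar and quadratic in the size of a negative one. Under SETH, the quadratic dependence cannot be improved to any smaller exponent.

## A Proof of Theorem 1

The upper bound uses a standard induction on dimension (compare Kane and Tao, 2017), and we claim no novelty for its Boolean case. The lower bound generalizes the use of symmetric functions to obtain many prime implicants (see Chandra and Markowsky, 1978).

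*Proof.* **(Upper bound)** Singletons are natural classes, so $\alpha\ge1$ and $\nu(A)\le|A|^\alpha$ for every $A\subseteq\Sigma$. We use induction on $k$. The case $k=1$ is the inequality just stated.

For $k>1$, put $T_a=\{t\mid at\in T\}$. Order the segments as $a_1,\dots,a_q$ so that the sizes $x_i=|T_{a_i}|$ are nonincreasing. Let $x_{q+1}=0$, $A_i=\{a_1,\dots,a_i\}$ and $S_i=x_1+\dots+x_i$, with $A_0=\emptyset$ and $S_0=0$.

The boxes inside $T$ with first entry $C$ correspond to the boxes inside $\bigcap_{a\in C}T_a$. If $a_i$ is the last segment of $C$, there are at most $x_i^\alpha$ of these, by induction. Exactly $\nu(A_i)-\nu(A_{i-1})$ classes have $a_i$ as their last segment. Summing by parts, the number of boxes is at most

$$\sum_{i=1}^q\nu(A_i)(x_i^\alpha-x_{i+1}^\alpha)\le\sum_{i=1}^qi^\alpha(x_i^\alpha-x_{i+1}^\alpha)=\sum_{i=1}^q\big((ix_i)^\alpha-((i-1)x_i)^\alpha\big).$$

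The function $z\mapsto(z+x_i)^\alpha-z^\alpha$ is nondecreasing for $z\ge0$, and $(i-1)x_i\le S_{i-1}$. So the $i$th term on the right is at most $S_i^\alpha-S_{i-1}^\alpha$. These bounds sum to $S_q^\alpha=m^\alpha$.

**(Lower bound)** Choose $A$ with $|A|\ge2$ and $\nu:=\nu(A)=|A|^\alpha$. Let $k=u\nu$ for a positive integer $u$. Call a box *balanced* if each of the $\nu$ natural classes inside $A$ occupies exactly $u$ positions.

For $a\in A$, the number $d_a$ of positions whose class contains $a$ is the same in all balanced boxes. Put

$$T=\{t\in A^k\mid\text{each }a\in A\text{ occurs at most }d_a\text{ times in }t\}.$$

Every balanced box lies inside $T$. A strictly larger box allows some further segment $a$ at some position. If $a\notin A$, that box is not inside $A^k$. If $a\in A$, it contains a word with at least $d_a+1$ occurrences of $a$. So balanced boxes are maximal in $T$.

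Their number is $k!/(u!)^\nu$. This is the largest of at most $(k+1)^\nu$ multinomial coefficients that sum to $\nu^k$. Using the upper bound and $m\le|A|^k$, we get

$$m^\alpha\ \ge\ \frac{k!}{(u!)^\nu}\ \ge\ \frac{|A|^{\alpha k}}{(k+1)^\nu}\ \ge\ \frac{m^\alpha}{(k+1)^\nu}.$$

As $u\to\infty$, the first two inequalities give $m\to\infty$ and $k=O(\log m)$. The last two then give the required number of maximal boxes. □
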